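\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HK}{{\mathcal{H}_K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{D_{f,\nu}^{\lambda}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Two Extra Dimensions Remove the Spurious Local Minima of MMD-Regularized $f$-Divergences}
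\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularizing an $f$-divergence by a squared maximum mean discrepancy (MMD) gives a particle objective that remains finite for singular, disconnected and empirical targets.
For such targets, it was not known whether this objective has spurious local minima.
We treat the Gaussian kernel of arbitrary width and targets in a subspace of codimension at least two, which can always be arranged by appending two zero coordinates to the data.
We prove that every finitely supported target is the only local minimizer once the regularization parameter $\lambda$ is small.
For arbitrary compactly supported targets, all local minimizers have value $O(\lambda)$ up to a logarithmic factor.
The results cover the Kullback-Leibler divergence and all Tsallis divergences of order larger than one.
They fail for the MMD itself, which has local minima that survive any number of extra dimensions.
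With noise of temperature $\tau$, the Wasserstein gradient flow reaches every finitely supported target in time $e^{o(1/\tau)}$.
Without noise, mass can still escape to infinity.
\end{abstract}

%--------------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------------
Many generative methods move a cloud of particles along the Wasserstein gradient flow of a discrepancy to a target measure $\nu$.
An $f$-divergence $D_f$ gives no direction of motion as long as the particles miss the support of $\nu$.
Extending the KALE functional of Glaser, Arbel and Gretton \cite{GAG}, Stein, Neumayer, Rux and Steidl \cite{SNRS} therefore studied
\begin{equation}\label{eq:D}
 \D(\mu)\coloneqq\min_{\sigma\in\M_+(\R^d)}\Bigl\{D_f(\sigma\mid\nu)+\frac1{2\lambda}d_K(\mu,\sigma)^2\Bigr\},\qquad\lambda>0,
\end{equation}
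where $d_K$ is the maximum mean discrepancy (MMD) of a kernel $K$.
They identified \eqref{eq:D} as a Moreau envelope and proved that its gradient flow is well posed.
In their experiments, the flow recovers empirical targets with low-dimensional and disconnected supports.
They left its convergence open.
Since no geodesic convexity is available, two questions come first.
Does $\D$ have spurious local minima for such targets?
And is it any better in this respect than the MMD?

In this paper, we answer both questions for the Gaussian kernel, provided that $\nu$ lies in a subspace $S$ of dimension $k\le d-2$.
This does not restrict the data: any target on $\R^k$ can be regarded as a target on $\R^{k+2}$, and the functional \eqref{eq:D} stays the same.
As our main contribution, we show that \emph{every finitely supported target is the only local minimizer of $\D$ for all small $\lambda$} (Theorem~\ref{thm:finite}).
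There is no condition on the number, the weights or the positions of the atoms, or on the width of the kernel.
For Tsallis entropies and arbitrary targets in a ball, all local minimizers have value $O(\lambda\log(1/\lambda)^{k/2})$, uniformly in $\nu$ (Theorem~\ref{thm:general}).
Second, we show that this is due to the $f$-divergence.
For a target in $\R^8$, the MMD has a spurious local minimizer in every ambient dimension (Proposition~\ref{prop:mmd}).
Third, we transfer the results to finitely many particles (Theorem~\ref{thm:particles}) and prove that the flow with small noise has no exponentially long-lived states other than the target (Theorem~\ref{thm:noise}).

The mechanism is as follows.
A quadratic inequality for Poisson weights shows that no stable equilibrium has mass outside $S$.
The first variation $p$ of $\D$ then has the form $p(y+z)=e^{-|z|^2/2}p(y)$ for $y\in S$ and $z\perp S$.
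Hence, stability in the normal directions forces $p\le0$ on the support of $\mu$.
For the MMD, this sign condition is compatible with a trap.
For an $f$-divergence, it says roughly that no part of the target receives too much mass.
Since both measures have mass one, no part receives too little.

\subsection{Related work}
The closest works are \cite{GAG,SNRS,CMGKGS}.
In \cite[Prop.~3]{GAG}, the KALE flow is shown to converge if a weighted negative Sobolev norm stays bounded along the flow, as earlier for the MMD in \cite{AKSG}.
It is noted in \cite[Sec.~6]{SNRS} that this assumption fails for disjoint supports.
Chen et al.\ \cite{CMGKGS} prove near-global convergence for a regularized $\chi^2$-divergence, assuming a Poincar\'e inequality for the target and regularity of the density ratios along the flow.
Our results need neither densities nor functional inequalities.

For the MMD, Boufad\`ene and Vialard \cite{BV} exclude spurious local minima for the singular Coulomb kernel.
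Chizat et al.\ \cite{CCCF} prove global convergence for the Coulomb kernel on the torus, and local convergence to regular positive targets for smoother Riesz kernels.
Rosenzweig, Slep\v{c}ev and Wang \cite{RSW} study the absolutely continuous critical points for energy kernels.
Logarajah, Knoblauch and Sharrock \cite{LKS} analyze the landscape when the particle weights are optimized as well, with guarantees for the Gaussian kernel on the line.
Here, the kernel is smooth, the weights are fixed and $k$ is arbitrary.

The idea that additional dimensions can remove local minima is familiar from low-rank semidefinite programming \cite{BM} and from neural networks \cite{LSLS}.
In our setting, the factor $e^{-|z|^2/2}$ plays a role similar to the variable weights of Chizat and Bach \cite{CB}, but it can only lower the influence of a particle, and it equals one at every local minimizer.
For flows with noise of temperature $\tau$, the general bounds in \cite{Chizat,NWS} give convergence times $e^{C/\tau}$, where $C$ is the oscillation of the first variation.
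We replace $C$ by an arbitrarily small constant.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} recalls the required properties of $\D$ and introduces stable measures.
Their structure is determined in Section~\ref{sec:structure}.
In Section~\ref{sec:minima}, we prove the results on local minimizers and construct the counterexample for the MMD.
Section~\ref{sec:flows} deals with particle flows and noisy flows, and Section~\ref{sec:concl} lists what remains open.

%--------------------------------------------------------------------------
\section{Regularized \texorpdfstring{$f$}{f}-Divergences and Stable Measures}\label{sec:prelim}
%--------------------------------------------------------------------------
We write $\M_+(\R^d)$ for the finite non-negative Borel measures, $\M_{\le1}(\R^d)$ for those of mass at most one, and $\PP(\R^d)$ for the probability measures.
Weak and weak* convergence refer to test functions in $C_b(\R^d)$ and $C_0(\R^d)$, respectively.
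The closed ball of radius $R$ around the origin is $B_R$.
Constants $C$ may change from line to line.

\subsection{Regularized \texorpdfstring{$f$}{f}-Divergences}
An \emph{entropy function} is a convex, lower semicontinuous $f\colon\R\to[0,\infty]$ with $f(1)=0$ and $f=\infty$ on $(-\infty,0)$.
The following is assumed throughout.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item The kernel is $K(x,x')=e^{-|x-x'|^2/2}$.
\item The target $\nu\in\PP(\R^d)$ is supported in $S\cap B_r$, where $S$ is a linear subspace of dimension $k\le d-2$.
\item The entropy function $f$ vanishes only at $1$, and $f(t)/t\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{assumption}

Other kernel widths and affine subspaces are covered by scaling and translation.
By iii), we have $D_f(\sigma\mid\nu)=\int f(\rho)\dd\nu$ if $\sigma=\rho\nu$, and $D_f(\sigma\mid\nu)=\infty$ otherwise.
The main examples are the Tsallis entropies
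\[
 f_\alpha(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha-1},\quad\alpha>1,\qquad f_1(t)=t\log t-t+1,
\]
where $f_1$ yields the Kullback-Leibler (KL) divergence.

Let $\HK$ be the reproducing kernel Hilbert space of $K$ and $m_\mu\coloneqq\int K(\cdot,x)\dd\mu(x)$.
Then $\langle h,m_\mu\rangle_\HK=\int h\dd\mu$, and $d_K(\mu,\sigma)=\|m_\mu-m_\sigma\|_\HK$ is a metric.
All partial derivatives of $x\mapsto K(\cdot,x)$ exist in $\HK$ \cite[Sec.~4.3]{SC}.
Hence,
\begin{equation}\label{eq:deriv}
 \|\partial^\beta h\|_\infty\le C_\beta\|h\|_\HK
\end{equation}
for every multi-index $\beta$, and $\HK$ contains $q(x)e^{-|x|^2/2}$ for every polynomial $q$.

We use the following facts from \cite[Cors.~9, 10, 12, 14]{SNRS}.
The minimum in \eqref{eq:D} is attained at a unique $\sigma_\mu$.
As a function of $m_\mu$, the functional $\D$ is the Moreau envelope of a proper, convex, lower semicontinuous function on $\HK$, with proximal point $m_{\sigma_\mu}$.
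In particular, it is convex and Fr\'echet differentiable, with the $\frac1\lambda$-Lipschitz gradient
\[
 p_\mu\coloneqq\lambda^{-1}u_\mu,\qquad u_\mu\coloneqq m_\mu-m_{\sigma_\mu}.
\]
On $\M_+(\R^d)$, it vanishes only at $\nu$, and
\begin{equation}\label{eq:dual}
 \D(\mu)=D_f(\sigma_\mu\mid\nu)+\frac\lambda2\|p_\mu\|_\HK^2=\int p_\mu\dd\mu-\int f^*(p_\mu)\dd\nu-\frac\lambda2\|p_\mu\|_\HK^2 .
\end{equation}
We drop the index $\mu$ when it is clear from the context.

\begin{lemma}\label{lem:basic}
Let $\mu,\mu_n\in\M_{\le1}(\R^d)$ and $\sigma_\mu=\rho\nu$.
\begin{enumerate}
\item It holds $p_\mu\in\partial f(\rho)$ $\nu$-a.e.
\item It holds $\|u_\mu\|_\HK\le\sqrt2$ and $\sigma_\mu(\R^d)\le3e^{r^2}$.
\item If $\mu_n\to\mu$ weak*, then $u_{\mu_n}\to u_\mu$ locally uniformly.
If $\mu_n\to\mu$ weakly, then $u_{\mu_n}\to u_\mu$ in $\HK$ and $\D(\mu_n)\to\D(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
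i) Inserting
\begin{equation}\label{eq:pair}
 \int p\dd\mu=\int p\dd\sigma+\lambda\|p\|_\HK^2
\end{equation}
into \eqref{eq:dual} gives $\int f(\rho)+f^*(p)-\rho p\dd\nu=0$.
Thus, Young's inequality is an equality $\nu$-a.e.

ii) The competitor $\nu$ in \eqref{eq:D} shows $\|u\|_\HK^2\le d_K(\mu,\nu)^2\le2$.
Hence, $e^{-r^2}\sigma(\R^d)\le\|m_\sigma\|_\HK\le3$.

iii) Under weak* convergence, $m_{\mu_n}\to m_\mu$ pointwise, and locally uniformly by \eqref{eq:deriv}.
Proximal maps are firmly nonexpansive, so that
\[
 \|m_{\sigma_{\mu_n}}-m_{\sigma_\mu}\|_\HK^2\le\int_{B_r}(m_{\mu_n}-m_\mu)\dd(\sigma_{\mu_n}-\sigma_\mu)\to0 .
\]
Under weak convergence, we also have $m_{\mu_n}\to m_\mu$ in $\HK$.
\end{proof}

\subsection{Stable Measures}
We call $\mu\in\PP(\R^d)$ a \emph{local minimizer} if there is $\delta>0$ with $\D(\mu')\ge\D(\mu)$ whenever $W_\infty(\mu,\mu')\le\delta$, that is, whenever $\mu'$ arises from $\mu$ by moving mass over distances at most $\delta$.
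This is the usual notion for interacting particles \cite{BCLR}.
A $W_2$-neighborhood would allow a small mass to jump arbitrarily far, and the question would be trivial by convexity.

For $\varepsilon\ge0$, we call $\mu\in\M_{\le1}(\R^d)$ \emph{$\varepsilon$-stable} if
\begin{equation}\label{eq:stable}
 \nabla u_\mu=0\quad\text{and}\quad\nabla^2u_\mu\succeq-\varepsilon I\qquad\text{on }\supp\mu,
\end{equation}
and \emph{stable} if this holds with $\varepsilon=0$.
Masses below one are included to describe limits in which some mass has escaped.

\begin{lemma}\label{lem:locmin}
Every local minimizer is stable.
\end{lemma}

\begin{proof}
Let $x\in\supp\mu$, let $A$ be a ball around $x$ and $|h|\le\delta$.
Translate the fraction $t$ of $\mu|_A$ by $h$ and differentiate at $t=0$.
This gives $\int_Ap(\cdot+h)-p\dd\mu\ge0$.
Dividing by $\mu(A)$ and shrinking $A$, we obtain $p(x+h)\ge p(x)$.
\end{proof}

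%--------------------------------------------------------------------------
\section{Structure of Stable Measures}\label{sec:structure}
%--------------------------------------------------------------------------
The results of this section hold for every $\lambda>0$.
We first bound the tails of stable measures and then show that they are concentrated on $S$.

\subsection{Tail Estimates}
The next proof tests the equilibrium condition with a weight that cancels the decay of the attraction, in the spirit of Lieb's ionization bound \cite{Lieb}.

\begin{lemma}\label{lem:tail}
There is $C=C(d,r)$ such that every $\varepsilon$-stable $\mu$ satisfies
\[
 \mu(\{|x|\ge R\})\le C\bigl(\sqrt\varepsilon+e^{-R^2/20}\bigr),\qquad R\ge0 .
\]
\end{lemma}

\begin{proof}
We may assume $R\ge10(r+1)$.
Let $\varphi(s)\coloneqq\exp(\frac12(s-r-1)_+^2)$ and $b(x)\coloneqq\varphi(|x|)x$.
By Lemma~\ref{lem:basic}~ii), $|\nabla m_\sigma(x)|\le C(|x|+r)e^{-(|x|-r)_+^2/2}$, so that $|b||\nabla m_\sigma|\le C$.
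The truncation $b_T\coloneqq\min(1,T/|b|)\,b$ is bounded and is the gradient of a convex function.
Since $\nabla m_\mu=\nabla m_\sigma$ on $\supp\mu$, symmetrization gives
\[
 \frac12\iint\langle b_T(x)-b_T(x'),x-x'\rangle K(x,x')\dd\mu\dd\mu=-\int\langle b_T,\nabla m_\sigma\rangle\dd\mu\le C .
\]
The integrand on the left is non-negative.
Since $\varphi$ is non-decreasing, we have $\langle b(x)-b(x'),x-x'\rangle\ge\frac12(\varphi(|x|)+\varphi(|x'|))|x-x'|^2$.
Fatou's lemma for $T\to\infty$ yields
\begin{equation}\label{eq:virial}
 \iint\bigl(\varphi(|x|)+\varphi(|x'|)\bigr)|x-x'|^2K(x,x')\dd\mu\dd\mu\le C .
\end{equation}

Cover $\{|x|\ge R\}$ by $C(d)$ subsets in which any two points form an angle of at most $\pi/4$, and let $A$ be one of them.
For $x,x'\in A$ with $|x'|\le|x|$, it holds $|x-x'|^2\le|x|^2-\frac25R|x|$, and hence
\[
 \log\bigl(\varphi(|x|)K(x,x')\bigr)\ge\bigl(\tfrac R5-r-1\bigr)|x|\ge\tfrac{R^2}{10}.
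\]
By \eqref{eq:virial}, the pairs in $A\times A$ with $|x-x'|\ge1$ have $\mu\otimes\mu$-measure at most $Ce^{-R^2/10}$.
The remaining pairs have measure at most $\sqrt e\int_Am_\mu\dd\mu$.
On $\supp\mu$, the inequality $\Delta u\ge-d\varepsilon$ gives
\[
 d\,m_\mu(x)\le d\varepsilon+\int|x-x'|^2K(x,x')\dd\mu(x')+|\Delta m_\sigma(x)| .
\]
We integrate over $A$ and use \eqref{eq:virial}, $\varphi(R)\ge e^{R^2/10}$ and $|\Delta m_\sigma(x)|\le Ce^{-|x|^2/4}$.
Altogether, $\mu(A)^2\le C(\varepsilon+e^{-R^2/10})$.
\end{proof}

We also need a bound that is proportional to the size of the embedding.

\begin{lemma}\label{lem:dom}
Let $\xi\in\M_+(\R^d)$ be supported in $S$, and let $m_\xi(x)\le Ae^{-|x|^2/4}$ on $\supp\xi$.
Then $\xi(\{|x|\ge R\})\le C(k)Ae^{-R^2/8}$ for all $R\ge0$.
\end{lemma}

\begin{proof}
Tile $S$ by unit cubes.
If a cube $Q$ contains some $x_Q\in\supp\xi$ with $|x_Q|\ge R$, then $\xi(Q)\le e^{k/2}m_\xi(x_Q)\le e^{k/2}Ae^{-R^2/8}e^{-|x_Q|^2/8}$.
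Now sum over these cubes.
\end{proof}

\subsection{Concentration on the Subspace}

\begin{theorem}\label{thm:structure}
Every stable $\mu\in\M_{\le1}(\R^d)$ is supported in $S$.
Moreover,
\begin{equation}\label{eq:product}
 p_\mu(y+z)=e^{-|z|^2/2}p_\mu(y),\qquad y\in S,\ z\in S^\perp,
\end{equation}
and
\begin{equation}\label{eq:sign}
 p_\mu\le0\quad\text{on }\supp\mu .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tail}, $\mu$ has finite second moment.
Fix a two-dimensional subspace $E\subset S^\perp$ and write $x=(y,z)\in E^\perp\times E$.
The measure $\sigma$ is concentrated on $\{z=0\}$.
We show the same for $\mu$.

\textbf{Step 1:} \textit{Rotation invariance.}
Let $Q_\theta$ be the rotation by the angle $\theta$ in $E$, and set $\mu^\theta\coloneqq(Q_\theta)_\#\mu$ and $\Psi(\theta)\coloneqq\int m_\mu(Q_\theta x)\dd\mu(x)$.
By \eqref{eq:deriv}, $\Psi$ is $C^2$.
Since $m_\sigma\circ Q_\theta=m_\sigma$, it differs from $\int u(Q_\theta x)\dd\mu(x)$ by a constant.
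Thus, \eqref{eq:stable} gives $\Psi'(0)=0$ and $\Psi''(0)\ge0$, so that
\[
 d_K(\mu^\theta,\mu)^2=2\Psi(0)-2\Psi(\theta)=o(\theta^2),\qquad\theta\to0 .
\]
Rotations are isometries for $d_K$.
Hence, $d_K(\mu^\theta,\mu)\le n\,d_K(\mu^{\theta/n},\mu)\to0$ as $n\to\infty$, and $\mu^\theta=\mu$ for every $\theta$.

\textbf{Step 2:} \textit{Expansion in Poisson weights.}
Put $v\coloneqq|z|^2/2$ and $\pi_j(v)\coloneqq e^{-v}v^j/j!$.
The mean of $e^{\langle z,z'\rangle}$ over all rotations of $z'$ is $\sum_{j\ge0}(vv')^j/(j!)^2$.
Let $G$ be the Gaussian kernel on $E^\perp$.
Since $\mu-\sigma$ is rotation invariant, we obtain
\[
 u(y,z)=U(y,v)\coloneqq\sum_{j\ge0}\pi_j(v)h_j(y),\qquad h_j\coloneqq\int\pi_j(v')G(\cdot,y')\dd(\mu-\sigma)(x')\in\mathcal H_G .
\]
By the reproducing property,
\begin{equation}\label{eq:gram}
 \int\pi_i(v)h_j(y)\dd(\mu-\sigma)=\langle h_i,h_j\rangle_{\mathcal H_G}.
\end{equation}
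Further, $\sum_jj\|h_j\|_{\mathcal H_G}\le\int v\dd\mu<\infty$, and $\pi_j,\pi_j',\pi_j''$ are bounded uniformly in $j$.
This justifies the termwise operations below.

\textbf{Step 3:} \textit{Radial instability.}
Let $L\coloneqq v(\partial_v^2+\partial_v)$.
At points of $\supp\mu$ with $v>0$, stability gives $\partial_vU=0$ and $\partial_v^2U\ge0$.
At $v=0$, we have $LU=0$.
Hence, $\int LU\dd(\mu-\sigma)\ge0$.
On the other hand, $L\pi_0=0$, and $\pi_j'+\pi_j=\pi_{j-1}$ implies
\[
 L\pi_j=v\pi_{j-1}'=(j-1)\pi_{j-1}-j\pi_j,\qquad j\ge1 .
\]
In particular, $h_0$, the only coefficient that involves $\sigma$, drops out.
With \eqref{eq:gram} and norms in $\mathcal H_G$, we get
\begin{align*}
 0&\le\sum_{j\ge1}\Bigl((j-1)\langle h_{j-1},h_j\rangle-j\|h_j\|^2\Bigr)\\
 &\le\sum_{j\ge1}\Bigl(\frac{j-1}2\|h_{j-1}\|^2-\frac{j+1}2\|h_j\|^2\Bigr)=-\frac12\sum_{j\ge1}\|h_j\|^2 .
\end{align*}
Thus, $h_1=\int v'e^{-v'}G(\cdot,y')\dd\mu(x')$ vanishes, which means $z=0$ $\mu$-a.e.

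Since the planes $E$ span $S^\perp$, we have $\supp\mu\subset S$.
Now \eqref{eq:product} follows from the product form of $K$.
By \eqref{eq:product}, the second derivative of $p$ at $y\in S$ in any unit normal direction is $-p(y)$.
Hence, \eqref{eq:stable} implies \eqref{eq:sign}.
\end{proof}

As a first consequence, mass that has escaped from a stable measure is not held back by a barrier.

\begin{corollary}\label{cor:ray}
Let $\mu\ne\nu$ be stable.
Then there is $y_*\in\supp\nu$ with $p_\mu(y_*)<0$, and $p_\mu$ increases from $p_\mu(y_*)$ to $0$ along every ray from $y_*$ that is normal to $S$.
\end{corollary}

\begin{proof}
By convexity and \eqref{eq:sign}, $0=\D(\nu)\ge\D(\mu)+\int p\dd(\nu-\mu)>\int p\dd\nu$.
The rest is \eqref{eq:product}.
\end{proof}

%--------------------------------------------------------------------------
\section{Local Minimizers of Regularized \texorpdfstring{$f$}{f}-Divergences}\label{sec:minima}
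%--------------------------------------------------------------------------
Now, we combine the sign condition \eqref{eq:sign} with the conservation of mass.
This is where the $f$-divergence and the smallness of $\lambda$ enter.

\subsection{Empirical Targets}
The following theorem applies in particular to $f_\alpha$ for all $\alpha\ge1$.

\begin{theorem}\label{thm:finite}
Let $\nu$ be finitely supported.
Assume that $f(0)<\infty$ and that $f$ is $C^2$ near $1$ with $f''(1)>0$.
Then there is $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$, the target $\nu$ is the only stable probability measure.
In particular, it is the only local minimizer of $\D$.
\end{theorem}

\begin{proof}
Write $\nu=\sum_{j=1}^Mw_j\delta_{y_j}$ with distinct $y_j$ and $w_j>0$.
Let $\mu\in\PP(\R^d)$ be stable, and set
\[
 \sigma=\sum_jw_j\rho_j\delta_{y_j},\qquad p_j\coloneqq p(y_j)\in\partial f(\rho_j),\qquad\eta\coloneqq\|u\|_\HK .
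\]
Let $A_j$ be the ball of radius $\delta\le1$ around $y_j$, where $\delta$ is at most a third of the smallest distance between two atoms, and let $a_j\coloneqq\mu(A_j)-w_j\rho_j$.
No constant below depends on $\mu$ or $\lambda$.
Until $\delta$ is fixed, only $C_\delta$ depends on $\delta$.

\textbf{Step 1:} \textit{Local moments.}
We claim that
\begin{equation}\label{eq:moments}
 \int_{A_j}|x-y_j|^2\dd\mu\le C\eta,\qquad|a_j|+\Bigl|\int_{A_j}(x-y_j)\dd\mu\Bigr|\le C_\delta\eta .
\end{equation}
The function $g_0(x)\coloneqq e^{-|x|^2/2}\prod_i|x-y_i|^2$ lies in $\HK$ and vanishes on $\supp\sigma$.
Thus, $\int g_0\dd\mu=\langle g_0,u\rangle_\HK\le C\eta$, which gives the first bound.
Next, let $\ell$ be the constant $1$ or a coordinate of $x-y_j$.
Choose an affine function $\tilde\ell$ such that $g(x)\coloneqq e^{-|x|^2/2}\tilde\ell(x)\prod_{i\ne j}|x-y_i|^2$ has the same value and gradient at $y_j$ as $\ell$.
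Then $|g-\ell1_{A_j}|\le C_\delta g_0$ on $\R^d$, and therefore
\[
 \Bigl|\int_{A_j}\ell\dd(\mu-\sigma)\Bigr|\le|\langle g,u\rangle_\HK|+C_\delta\int g_0\dd\mu\le C_\delta\eta .
\]

\textbf{Step 2:} \textit{The values at the atoms control $u$.}
For $x\in A_j\cap\supp\mu$, Taylor expansion at $x$ together with \eqref{eq:stable} and \eqref{eq:deriv} gives
\begin{equation}\label{eq:taylor}
 u(x)-C\eta|x-y_j|^3\le u(y_j)\le u(x)+C\eta|x-y_j|^2 .
\end{equation}
Outside the balls, we use $u\le0$ $\mu$-a.e.\ from \eqref{eq:sign}.
With the left inequality in \eqref{eq:taylor} and with \eqref{eq:moments}, we obtain
\[
 \eta^2=\int u\dd(\mu-\sigma)\le\sum_j\Bigl(u(y_j)a_j+\int_{A_j}u-u(y_j)\dd\mu\Bigr)\le\lambda\sum_jp_ja_j+C\delta\eta^2 .
\]
We fix $\delta$ with $C\delta\le\frac12$.
Then, using \eqref{eq:moments} once more,
\begin{equation}\label{eq:eta}
 \eta^2\le2\lambda\sum_jp_ja_j\qquad\text{and}\qquad\eta\le C\lambda P,\quad P\coloneqq\max_j|p_j| .
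\end{equation}

\textbf{Step 3:} \textit{No atom has a large excess.}
The right inequality in \eqref{eq:taylor}, \eqref{eq:sign} and \eqref{eq:moments} give $\mu(A_j)u(y_j)\le C\eta^2$.
Since $|a_ju(y_j)|\le C\eta^2$, it follows that $w_j\rho_j\lambda p_j\le C\eta^2$.
If $p_j>0$, then $\rho_j\ge1$.
Hence,
\begin{equation}\label{eq:excess}
 p_j\le C\eta^2/\lambda\qquad\text{for all }j .
\end{equation}

\textbf{Step 4:} \textit{Mass balance.}
Let $\xi$ be the restriction of $\mu$ to the complement of the balls.
On each $A_j$, the function $K(x,\cdot)$ and its derivatives up to order two are bounded by $Ce^{-|x|^2/4}$.
For $x\in\supp\xi$, we apply \eqref{eq:sign}, expand $K(x,\cdot)$ at $y_j$ and use \eqref{eq:moments} to get
\[
 m_\xi(x)\le-\sum_j\int_{A_j}K(x,\cdot)\dd(\mu-\sigma)\le C\eta e^{-|x|^2/4}.
\]
By Lemma~\ref{lem:dom}, $\xi(\R^d)\le C\eta$.
Since $1=\xi(\R^d)+\sum_j(a_j+w_j\rho_j)$, we conclude that
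\begin{equation}\label{eq:mass}
 \Bigl|\sum_jw_j(\rho_j-1)\Bigr|\le C\eta .
\end{equation}

\textbf{Step 5:} \textit{Conclusion.}
Suppose that there are stable probability measures $\mu\ne\nu$ along a sequence $\lambda\to0$.
By Lemma~\ref{lem:basic}~ii), we may assume $\rho_j\to\rho_j^*<\infty$ for all $j$.
The subgradient inequality gives
\begin{equation}\label{eq:subgrad}
 -\rho_jp_j\le f(0)-f(\rho_j)\le f(0).
\end{equation}
Together with \eqref{eq:sign}, this yields $\eta^2\le-\lambda\int p\dd\sigma\le\lambda f(0)$.
Thus, $\eta\to0$ and $a_j\to0$, and $p_j$ is bounded from above by \eqref{eq:excess}.

If $\rho_j^*>0$, then $p_j$ is also bounded from below by \eqref{eq:subgrad}, so that $p_ja_j\to0$.
If $\rho_j^*=0$, then eventually $p_j\le0$, and $a_j\ge-w_j\rho_j$ gives $p_ja_j\le w_j(f(0)-f(\rho_j))\to0$.
Hence, \eqref{eq:eta} shows $\eta^2/\lambda\to0$, and \eqref{eq:excess} shows $\limsup p_j\le0$.
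For $\rho_j>1$, we have $p_j\ge f(\rho_j)/(\rho_j-1)$, and this quotient is positive and non-decreasing in $\rho_j$.
Therefore, $\rho_j^*\le1$ for all $j$, and \eqref{eq:mass} forces $\rho_j^*=1$.

Eventually, we thus have $p_j=f'(\rho_j)$, so that $p_j$ and $\rho_j-1$ have the same sign and comparable size.
By \eqref{eq:mass}, \eqref{eq:excess} and \eqref{eq:eta},
\[
 P\le C\sum_jw_j|\rho_j-1|\le C\Bigl(\sum_jw_j(\rho_j-1)_++\eta\Bigr)\le C\Bigl(\frac{\eta^2}\lambda+\eta\Bigr)\le C(\eta+\lambda)P .
\]
Since $\eta+\lambda\to0$, eventually $P=0$.
Then $\eta=0$ and $\rho_j=1$ for all $j$, that is, $\mu=\sigma=\nu$.
This contradiction proves the first claim.
The second follows from Lemma~\ref{lem:locmin}.
\end{proof}

\subsection{Arbitrary Targets}
The threshold $\lambda_0$ depends on the target.
The next bound is uniform over all targets in $S\cap B_r$, whether they are empirical, continuous or fractal, and does not depend on $d$.

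\begin{theorem}\label{thm:general}
Let $f=f_\alpha$ with $\alpha\ge1$, and let $\lambda\le\frac12$.
There is $C=C(k,r)$ such that every stable $\mu\in\M_{\le1}(\R^d)$ satisfies
\[
 C^{-1}d_K(\mu,\nu)^2\le\D(\mu)\le\alpha\bigl(1-\mu(\R^d)\bigr)+C\alpha^2\lambda\log(1/\lambda)^{k/2}.
\]
In particular, every local minimizer has value at most $C\alpha^2\lambda\log(1/\lambda)^{k/2}$.
\end{theorem}

\begin{proof}
For $t>0$, it holds $tf_\alpha'(t)=\alpha f_\alpha(t)+\alpha(t-1)$, and the right-hand side vanishes at $t=0$.
Thus, \eqref{eq:sign}, \eqref{eq:pair} and Lemma~\ref{lem:basic}~i) give
\[
 0\ge\int p\dd\mu=\lambda\|p\|_\HK^2+\alpha D_f(\sigma\mid\nu)+\alpha\bigl(\sigma(\R^d)-1\bigr).
\]
For $g\in\HK$ with $g\le1$, we have $\sigma(\R^d)\ge\int g\dd\mu-\lambda\langle p,g\rangle_\HK$.
Using $\alpha\langle p,g\rangle\le\frac12\|p\|^2+\frac{\alpha^2}2\|g\|^2$, $\alpha\ge1$ and \eqref{eq:dual}, we obtain
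\begin{equation}\label{eq:calib}
 \D(\mu)\le\alpha\bigl(1-\mu(\R^d)\bigr)+\alpha\int(1-g)\dd\mu+\frac{\alpha^2\lambda}2\|g\|_\HK^2 .
\end{equation}
Choose $g\coloneqq(2\pi)^{-k/2}\int_{S\cap B_{2R}}K(\cdot,y)\dd y$.
Then $0\le g\le1$ and $\|g\|_\HK^2=(2\pi)^{-k/2}\int_{S\cap B_{2R}}g\dd y\le CR^k$.
On $S\cap B_R$, the Gaussian tail bound gives $1-g\le Ce^{-R^2/4}$.
On $\supp\mu\subset S$, we have $m_\mu\le m_\sigma\le Ce^{-|x|^2/4}$ by \eqref{eq:sign} and Lemma~\ref{lem:basic}~ii).
Hence, Lemma~\ref{lem:dom} yields $\int(1-g)\dd\mu\le Ce^{-R^2/8}$.
The upper bound follows from \eqref{eq:calib} with $R^2=8\log(1/\lambda)$.

For the lower bound, note that $f_\alpha(t)\ge f_1(t)\ge(\sqrt t-1)^2$.
By the Cauchy-Schwarz inequality, $d_K(\sigma,\nu)^2\le(\int|\rho-1|\dd\nu)^2\le CD_f(\sigma\mid\nu)$.
It remains to use $d_K(\mu,\sigma)^2\le2\lambda\D(\mu)$ and the triangle inequality.
\end{proof}

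\subsection{Comparison with the MMD}
Extra dimensions alone do not remove traps.
We build a counterexample from the two kinds of holes of the lattice $E_8$ \cite[Ch.~4, Sec.~8.1]{CS}.

\begin{proposition}\label{prop:mmd}
There are finitely supported probability measures $\mu\ne\nu$ on $\R^8$ such that, for every $d\ge8$, the measure $\mu$ is a local minimizer of $d_K(\cdot,\nu)$ on $\PP(\R^d)$.
For this target and $d\ge10$, also $\D$ has a local minimizer other than $\nu$ for all large $\lambda$.
\end{proposition}

\begin{proof}
We construct $\mu,\nu$ such that $u\coloneqq m_\mu-m_\nu$, as a function on $\R^8$, satisfies
\begin{equation}\label{eq:trap}
 u<0,\qquad\nabla u=0,\qquad\nabla^2u\succ0\qquad\text{on }\supp\mu .
\end{equation}

\textbf{Step 1:} \textit{A periodic example.}
The lattice $E_8$ is self-dual.
Its shortest nonzero vectors are the $240$ roots $\pm e_i\pm e_j$ and $\frac12(\pm1,\dots,\pm1)$ with an even number of minus signs, and its Weyl group acts transitively on them.
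Let $\Gamma$ be generated by the Weyl group and the lattice translations, and set
\[
 h(x)\coloneqq\sum_{\xi\text{ root}}\cos(2\pi\langle\xi,x\rangle),\qquad x_1\coloneqq\tfrac16(5,1,\dots,1),\qquad x_2\coloneqq e_1 .
\]
Exactly $72$ roots satisfy $\langle\xi,x_1\rangle\in\Z$, and the other $168$ satisfy $\langle\xi,x_1\rangle\in\pm\frac13+\Z$.
Thus, $h(x_1)=-12$, while $h(x_2)=112-128=-16$.
The $72$ roots form a system of type $A_8$, so that the stabilizer of $x_1$ in $\Gamma$ acts irreducibly.
Hence, every smooth $\Gamma$-invariant function has zero gradient and a scalar Hessian on the orbit $\Gamma x_1$.
Since $\Delta h=-8\pi^2h$, we get $\nabla^2h=12\pi^2I$ there.

For $s>0$, let $\kappa_i$ be the multiple of the counting measure on $s\Gamma x_i$ for which the periodic function $F_i\coloneqq\int K(\cdot,x)\dd\kappa_i(x)$ has mean one.
By Poisson summation and the transitivity on the roots,
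\[
 F_i(sx)=1+e^{-4\pi^2/s^2}\Bigl(\frac{h(x_i)}{240}h(x)+o(1)\Bigr),\qquad s\to0,
\]
where the remainder tends to zero in $C^2$.
We fix a small $s$.
On $X\coloneqq s\Gamma x_1$, we then have $0<F_1<F_2$, $\nabla F_i=0$ and $\nabla^2F_i=-c_iI$ with $0<c_1<c_2$.
Thus, there are $\theta_0>1$ and $c>0$ with
\begin{equation}\label{eq:periodic}
 \theta F_1-F_2\le-c,\qquad\theta\nabla^2F_1-\nabla^2F_2\succeq cI\qquad\text{on }X\text{ for all }\theta\in[0,\theta_0].
\end{equation}

\textbf{Step 2:} \textit{Localization.}
Choose a smooth $\vartheta\colon\R^8\to[0,\theta_0]$ with compact support in the open unit ball and $\int\vartheta\dd x>\operatorname{vol}(B_1)$.
With $\zeta(x)\coloneqq(1+|x|^2)^{-5}$, set
\[
 \mu_R\coloneqq\vartheta(\cdot/R)\kappa_1,\qquad\nu_R\coloneqq\kappa_2|_{B_R}+\beta_R\zeta(\cdot/R)\dd x,
\]
where $\beta_R$ makes the masses equal.
Since $\kappa_1$ and $\kappa_2$ have the same mean density, $\beta_R$ has a positive limit as $R\to\infty$.
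At $x\in\supp\mu_R$, the value and the first two derivatives of $m_{\mu_R}$ agree with $\vartheta(x/R)$ times those of $F_1$ up to $O(1/R)$.
Likewise, those of the embedding of $\kappa_2|_{B_R}$ agree with those of $F_2$ up to $O(1/R)$.
The embedding of the last term in $\nu_R$ is positive, and its derivatives are $O(1/R)$.
By \eqref{eq:periodic}, $u_R\coloneqq m_{\mu_R}-m_{\nu_R}$ satisfies, for large $R$ and uniformly on $\supp\mu_R$,
\[
 u_R\le-c/2,\qquad\nabla u_R=O(1/R),\qquad\nabla^2u_R\succeq(c/2)I .
\]

\textbf{Step 3:} \textit{Correction of the gradient.}
Since $3x_1\in E_8$, we have $X\subset\frac s6\Z^8$.
Choose an even Schwartz function $\omega$ with compactly supported Fourier transform and $\omega(0)=1$ that vanishes together with its gradient on $\frac s6\Z^8\setminus\{0\}$.
Multiplying an even band-limited Schwartz function by squared sinc functions gives such an $\omega$.
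Then
\[
 \psi(x)\coloneqq\sum_{x'\in\supp\mu_R}\langle\nabla u_R(x'),x-x'\rangle\,\omega(x-x')
\]
satisfies $\nabla\psi=\nabla u_R$ on $\supp\mu_R$ and $\|\psi\|_{C^2}=O(1/R)$.
Each component of $x\omega(x)$ is the convolution of the Gaussian with an odd Schwartz function.
Hence, $\psi=m_{g\dd x}$ with $\int g\dd x=0$ and $|g|\le CR^{-1}\zeta(\cdot/R)$.
For large $R$, the measure $\nu_R+g\dd x$ is non-negative, has the same mass as $\mu_R$, and the pair satisfies \eqref{eq:trap}.
By Richter's theorem \cite{Richter}, finitely many integrals against a non-negative measure can be reproduced by a finitely supported non-negative measure.
We apply this to $\nu_R+g\dd x$, keeping its mass and the values and first two derivatives of its embedding on $\supp\mu_R$.
Normalization gives $\mu$ and $\nu$.

\textbf{Step 4:} \textit{Local minimality.}
On $\R^d$, we have $u(y,z)=e^{-|z|^2/2}u(y)$.
By \eqref{eq:trap}, every atom of $\mu$ is the unique minimizer of $u$ in a small closed ball of $\R^d$ around it.
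Choose these balls disjoint, and let $\mathcal C$ be the set of probability measures that give each ball the same mass as $\mu$.
For $\mu'\in\mathcal C\setminus\{\mu\}$,
\[
 d_K(\mu',\nu)^2\ge d_K(\mu,\nu)^2+2\int u\dd(\mu'-\mu)>d_K(\mu,\nu)^2 .
\]
This proves the first claim.

As $\lambda\to\infty$, the bound $D_f(\sigma_{\mu'}\mid\nu)\le1/\lambda$ shows that $\sigma_{\mu'}\to\nu$, and hence $2\lambda\D(\mu')\to d_K(\mu',\nu)^2$, uniformly in $\mu'\in\mathcal C$.
Therefore, minimizers $\mu_\lambda$ of $\D$ on the weakly compact convex set $\mathcal C$ converge weakly to $\mu$, and $u_{\mu_\lambda}\to u$ uniformly.
By first-order optimality, $\mu_\lambda$ is concentrated on the minimizers of $u_{\mu_\lambda}$ in the respective balls, and these approach the centers.
For large $\lambda$, the set $\mathcal C$ thus contains a $W_\infty$-neighborhood of $\mu_\lambda\ne\nu$.
\end{proof}

%--------------------------------------------------------------------------
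\section{Wasserstein Gradient Flows}\label{sec:flows}
%--------------------------------------------------------------------------
By \cite[Sec.~4.2]{SNRS}, the Wasserstein gradient flow of $\D$ is the unique solution of $\partial_t\mu_t=\Div(\mu_t\nabla p_{\mu_t})$.
We consider it first for empirical measures and then with small noise.

\subsection{Particle Flows}
Let $D_N(x)\coloneqq\D(\frac1N\sum_{i=1}^N\delta_{x_i})$ for $x\in\R^{dN}$.
The flow of an empirical measure is given by $\dot x=-N\nabla D_N(x)$.
Denote by $D_*$ the supremum of $\D$ over all stable probability measures.
Theorem~\ref{thm:finite} gives $D_*=0$, and Theorem~\ref{thm:general} gives $D_*=O(\lambda\log(1/\lambda)^{k/2})$, each under its assumptions.

\begin{theorem}\label{thm:particles}
For all $\lambda,\delta>0$, there is $N_0$ such that the following holds for $N\ge N_0$.
\begin{enumerate}
\item Every local minimizer $x$ of $D_N$ satisfies $D_N(x)\le D_*+\delta$.
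\item Let $f=f_1$. For Lebesgue-a.e.\ initial configuration, the particle flow is either unbounded or converges to some $x$ with $D_N(x)\le D_*+\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $x$ second-order critical if $D_N(x')\ge D_N(x)-o(|x'-x|^2)$ as $x'\to x$.
Let $\mu$ be the empirical measure of such an $x$.
Move only $x_i$ by $h$ and keep $\sigma_\mu$ as a competitor in \eqref{eq:D}.
This gives
\[
 D_N(x')-D_N(x)\le\frac1{\lambda N}\Bigl(u_\mu(x_i+h)-u_\mu(x_i)+\frac{1-e^{-|h|^2/2}}N\Bigr),
\]
so that $\mu$ is $\frac1N$-stable.
Any sequence of such measures $\mu_N$ with $N\to\infty$ is tight by Lemma~\ref{lem:tail}.
Along a subsequence, $\mu_N\to\mu_\infty\in\PP(\R^d)$ weakly.
By Lemma~\ref{lem:basic}~iii) and \eqref{eq:deriv}, $u_{\mu_N}\to u_{\mu_\infty}$ uniformly with two derivatives.
Every point of $\supp\mu_\infty$ is a limit of points of $\supp\mu_N$.
Hence, $\mu_\infty$ is stable and $\D(\mu_N)\to\D(\mu_\infty)\le D_*$.
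Consequently, $D_N\le D_*+\delta$ at all second-order critical points once $N$ is large.
This proves i).

For $f=f_1$, Lemma~\ref{lem:basic}~i) shows that $p_\mu$ solves $\lambda p+\int e^{p(y)}K(\cdot,y)\dd\nu(y)=m_\mu$.
The left-hand side is analytic in $p\in\HK$, with a self-adjoint derivative bounded below by $\lambda$, and $x\mapsto K(\cdot,x)\in\HK$ is analytic.
By the implicit function theorem and \eqref{eq:dual}, $D_N$ is real analytic.
Thus, every bounded trajectory converges to a critical point \cite{Loj}.
The time-one map of the flow is a diffeomorphism, and a critical point whose Hessian has a negative eigenvalue is an unstable fixed point of it.
The initial points that converge to unstable fixed points of a diffeomorphism form a null set \cite[Thm.~2]{LPPSJR}.
All other limits are second-order critical, which proves ii).
\end{proof}

The absence of local minima does not prevent mass from escaping.

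\begin{example}\label{ex:escape}
Let $\mu_0$ be uniform on the circle of radius $s_0$ around the origin in a plane $E\subset S^\perp$.
By symmetry, $\mu_t$ is uniform on a circle parallel to $E$ with center in $E^\perp$.
As long as its radius $s$ is at least one,
\[
 \lambda\dot s\ge\frac s{2\pi}\int_0^{2\pi}(1-\cos\theta)e^{-s^2(1-\cos\theta)}\dd\theta-3e^{r^2}se^{-s^2/2}\ge\frac1{Cs^2}-Cse^{-s^2/2}.
\]
For large $s_0$, we get $s\to\infty$ and $\D(\mu_t)\to\D(0)>0$.
\end{example}

\subsection{Flows with Small Noise}
Let $\mathcal N$ be the standard Gaussian measure and $\F_\tau\coloneqq\D+\tau\KL(\cdot\mid\mathcal N)$ for $\tau>0$.
Its Wasserstein gradient flow is
\begin{equation}\label{eq:noisy}
 \partial_t\mu_t^\tau=\Div\bigl(\mu_t^\tau\nabla V\bigr)+\tau\Delta\mu_t^\tau,\qquad V\coloneqq p_{\mu_t^\tau}+\frac\tau2|\cdot|^2 .
\end{equation}
Since $\nabla p_\mu(x)$ is Lipschitz in $x$ and, for $W_2$, in $\mu$, this equation is well posed, and
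\begin{equation}\label{eq:diss}
 \frac{\mathrm d}{\mathrm dt}\F_\tau(\mu_t^\tau)=-\int|\nabla V+\tau\nabla\log\mu_t^\tau|^2\dd\mu_t^\tau,
\end{equation}
see \cite[Sec.~2.4, Eq.~(15)]{Chizat}.
The next theorem shows that the convergence time has no exponential factor in $1/\tau$.
Its proof adapts the comparison along low paths that is used for simulated annealing \cite{HKS}.

\begin{theorem}\label{thm:noise}
Let the assumptions of Theorem~\ref{thm:finite} hold, and let $\lambda\le\lambda_0$.
Then, for every initial measure $\mu_0$ with $\KL(\mu_0\mid\mathcal N)<\infty$ and every $c>0$, the solutions of \eqref{eq:noisy} satisfy
\[
 \lim_{\tau\to0}\ \sup_{t\ge e^{c/\tau}}\D(\mu_t^\tau)=0 .
\]
\end{theorem}

\begin{proof}
We have $0\le\F_\tau(\mu_t^\tau)\le C$.
By \eqref{eq:diss}, there is a time before $e^{c/\tau}$ at which the solution, denoted by $\mu_\tau$, and its potentials $p_\tau,V_\tau$ satisfy
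\[
 J_\tau\coloneqq\int|\nabla V_\tau+\tau\nabla\log\mu_\tau|^2\dd\mu_\tau\le Ce^{-c/\tau}.
\]
Since $\D\le\F_\tau$ and $\F_\tau$ decreases along the flow, it suffices to show that every sequence $\tau\to0$ has a subsequence with $\F_\tau(\mu_\tau)\to0$.
We may assume that $\mu_\tau\to\mu\in\M_{\le1}(\R^d)$ weak*.
The entropy inequality gives $\int|x|^2\dd\mu_\tau\le4\KL(\mu_\tau\mid\mathcal N)+C\le C/\tau$.
Thus, $\Omega_\tau\coloneqq B_{\tau^{-2/3}}$ satisfies $\mu_\tau(\Omega_\tau)\to1$.
On $3\Omega_\tau$, the gradient of $\frac\tau2|\cdot|^2$ tends to zero uniformly, and the functions $V_\tau$ have a common Lipschitz constant $\ell$.

\textbf{Step 1:} \textit{Mass cannot descend along low paths.}
Let $x_\tau$ be points with $\tau\log\mu_\tau(x_\tau+B_\delta)\to0$ for every $\delta>0$.
Let $x_\tau$ be joined to $x_\tau'$ by a path in $2\Omega_\tau$ of length at most $1/\tau$ on which $V_\tau\le V_\tau(x_\tau)+c/2$.
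We claim that
\begin{equation}\label{eq:nodescent}
 \liminf_{\tau\to0}\bigl(V_\tau(x_\tau')-V_\tau(x_\tau)\bigr)\ge0 .
\end{equation}
Fix $0<\delta<c/(4\ell)$, and set
\[
 w\coloneqq\bigl(\mu_\tau e^{(V_\tau-V_\tau(x_\tau))/\tau}\bigr)^{1/2},\qquad W(x)\coloneqq\|w\|_{L^2(x+B_\delta)} .
\]
We have $2\tau\nabla w=w(\nabla V_\tau+\tau\nabla\log\mu_\tau)$.
At each point $x$ of the path, the slope of $W$ is therefore at most
\[
 \|\nabla w\|_{L^2(x+B_\delta)}\le\frac1{2\tau}\bigl(J_\tau e^{(c/2+\ell\delta)/\tau}\bigr)^{1/2}\le\frac C\tau e^{-(c/2-\ell\delta)/(2\tau)} .
\]
Since $W(x_\tau)\ge e^{-(\ell\delta+o(1))/(2\tau)}$, it follows that $W(x_\tau')\ge\frac12W(x_\tau)$ for small $\tau$.
On the other hand, $W(x_\tau')^2\le e^{(V_\tau(x_\tau')-V_\tau(x_\tau)+\ell\delta)/\tau}$, because $\mu_\tau$ has mass one.
Hence, the left-hand side of \eqref{eq:nodescent} is at least $-2\ell\delta$, and $\delta\to0$ proves the claim.

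\textbf{Step 2:} \textit{Local limits.}
Let $a_\tau\in\Omega_\tau$.
Along a subsequence, the translates $\mu_\tau(\cdot+a_\tau)$ converge weak* to some $\tilde\mu$, and $p_\tau(\cdot+a_\tau)\to\tilde p$ locally uniformly.
For $x\in\supp\tilde\mu$ and $|h|\le c/(2\ell)$, we apply \eqref{eq:nodescent} to the segment from $a_\tau+x$ to $a_\tau+x+h$ and get $\tilde p(x+h)\ge\tilde p(x)$.

For $a_\tau=0$, Lemma~\ref{lem:basic}~iii) gives $\tilde p=p_\mu$, so that $\mu$ is stable.
If $|a_\tau|\to\infty$, then $\lambda\tilde p=m_{\tilde\mu}$, and
\[
 0\le\int\Delta m_{\tilde\mu}\dd\tilde\mu=-\int|\xi|^2\Bigl|\int e^{i\langle\xi,x\rangle}\dd\tilde\mu(x)\Bigr|^2\dd\mathcal N(\xi).
\]
This forces $\tilde\mu=0$, so that $p_\tau(a_\tau)\to0$.
Since $p_\mu$ vanishes at infinity, we conclude that
\begin{equation}\label{eq:unif}
 \sup_{\Omega_\tau}|p_\tau-p_\mu|\to0 .
\end{equation}

\textbf{Step 3:} \textit{No mass is lost.}
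Suppose that $\mu(\R^d)<1$.
Then there are radii $R_\tau\to\infty$ with $\liminf\mu_\tau(\Omega_\tau\setminus B_{R_\tau})>0$.
By covering this set with balls of radius $\tau$, we find $x_\tau$ in it with $\mu_\tau(x_\tau+B_\tau)\ge\tau^{2d}/C$.
Take $y_*$ and a ray as in Corollary~\ref{cor:ray}.
Join $x_\tau$ to the ray along the sphere of radius $|x_\tau|$, and then follow the ray to $y_*$.
On this path, $|x|\le|x_\tau|$ and $p_\mu\le o(1)$, while $p_\mu(x_\tau)\to0$.
By \eqref{eq:unif}, we have $V_\tau\le V_\tau(x_\tau)+o(1)$ on the path, and $V_\tau(y_*)\le V_\tau(x_\tau)+p_\mu(y_*)+o(1)$.
This contradicts \eqref{eq:nodescent}.

Hence, $\mu$ is a stable probability measure, and Theorem~\ref{thm:finite} gives $\mu=\nu$.
In particular, $\mu_\tau\to\nu$ weakly.
By Lemma~\ref{lem:basic}~iii), $\D(\mu_\tau)\to0$, $p_\tau\to0$ in $\HK$, and the weights of $\sigma_{\mu_\tau}$ converge to those of $\nu$.

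\textbf{Step 4:} \textit{The entropy term.}
Let $I_\tau\coloneqq\int|\nabla\log\mu_\tau+x|^2\dd\mu_\tau$, which is finite because $J_\tau$ is.
The Cauchy-Schwarz inequality and an integration by parts give
\[
 \tau I_\tau\le\sqrt{J_\tau I_\tau}+\int\Delta p_\tau\dd\mu_\tau-\int\langle x,\nabla p_\tau\rangle\dd\mu_\tau .
\]
The first integral tends to zero by \eqref{eq:deriv}.
For the second one, symmetrization yields
\[
 -\lambda\int\langle x,\nabla p_\tau\rangle\dd\mu_\tau=\frac12\iint|x-x'|^2K(x,x')\dd\mu_\tau\dd\mu_\tau+\iint\langle x,\nabla_xK(x,y)\rangle\dd\mu_\tau(x)\dd\sigma_{\mu_\tau}(y).
\]
Both integrands are continuous and bounded for $y\in B_r$.
Thus, the right-hand side converges to its value at $\mu_\tau=\sigma_{\mu_\tau}=\nu$, which is zero.
Since $\sqrt{J_\tau I_\tau}\le\frac\tau2I_\tau+\frac1{2\tau}J_\tau$, we obtain $\tau I_\tau\to0$.
The Gaussian logarithmic Sobolev inequality $\KL(\mu_\tau\mid\mathcal N)\le\frac12I_\tau$ now gives $\F_\tau(\mu_\tau)\to0$.
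\end{proof}

%--------------------------------------------------------------------------
\section{Conclusions and Limitations}\label{sec:concl}
%--------------------------------------------------------------------------
With two spare dimensions and small $\lambda$, Gaussian MMD-regularized $f$-divergences have no spurious local minima for empirical targets, and only nearly optimal ones for general targets.
The MMD with the same kernel does not share this property.

We have not proven that the noiseless flow always converges, and Example~\ref{ex:escape} shows that it does not.
We do not know for which initial data the particles stay bounded.
Further, the thresholds $\lambda_0$ and $N_0$ come from compactness arguments, and Theorem~\ref{thm:noise} gives a subexponential rather than a polynomial time.

The proofs use the product form of the Gaussian kernel, a rotation in two normal directions, and the freedom of $\sigma$ to change its mass.
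Therefore, they do not cover the inverse multiquadric kernel, codimension one, or the tight formulation in \cite[App.~B]{SNRS}.
Entropy functions with a finite recession constant also remain to be treated.

\end{document}
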